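# An Exact Count for Generic Localization of Second-Order Multi-vehicle Systems from Asynchronous Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which finite sets of bearing measurements localize a multi-vehicle system with second-order dynamics in three-dimensional space. Each vehicle carries an accelerometer and a gyroscope, and occasionally one vehicle measures the bearing of another. Measurements are noise-free, no two bearings are taken at the same instant, and the motion and the instants are generic. There is no common frame and no common clock, and the inertial sensors have unknown constant biases.

We prove that all positions, velocities, attitudes, clock offsets and biases are globally unique, given the initial state of one leader, if and only if every partition of the vehicles into $k\ge2$ groups, $k_1$ of them single vehicles, is crossed by more than $5(k-1)+3k_1$ bearings. This condition can be checked in polynomial time. It remains sufficient when the observers do not know which vehicle they saw. The least number of bearings for $n$ vehicles is $8n-4$.

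With a common frame and clock, calibrated sensors and known identities, the condition becomes the existence of three edge-disjoint spanning trees. If bearings are also reciprocal, the common frame can be dropped, and a distributed observer-based tracking controller converges exponentially under the same condition. Finally, allowing simultaneous bearings makes deciding generic localizability at least as hard as testing whether a symbolic determinant vanishes.

## I. INTRODUCTION

Teams of vehicles working indoors, underground or in space must find their positions and velocities without satellite navigation. A camera and an inertial measurement unit are often all that a small vehicle can carry. The camera gives the bearing of a teammate, but only when one is in view. A basic question is how many such sightings the team needs, and between which vehicles.

For stationary agents with a common frame, bearing rigidity theory answers this question [2]. The theory of bearing persistently exciting (BPE) formations [3] showed that motion can take the place of edges. Tang, Fidan, Johansson, Mårtensson and Hamel [1] carried this idea to second-order vehicles, with observers driven by bearings and accelerations. Their results require bearings measured continuously, on a fixed graph and in a common frame. The count of excited edges that they recall is only a necessary condition.

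Without a common frame, Zhou and Roumeliotis [4] classified the minimal problems for two robots with odometry. Martinelli [5] showed that the relative state and the inertial biases of two vehicles are observable from bearings, and gave a closed-form solution for unbiased sensors. Algorithms exist for unknown clock offsets [6] and for anonymous measurements [7], [8]. Recent work treats inertial navigation with delays on the Galilean group [9], and network pose estimation under angle rigidity [10]. We know of no necessary and sufficient condition for finitely many bearings to determine a network of second-order vehicles.

This paper gives such a condition for generic motions and sightings at distinct instants (Theorem 1). One count covers the vehicle model of [1] and the inertial model with unknown attitudes, clock offsets and constant biases. The conclusion is global: no other explanation of the data exists, however far from the truth. We also settle the case of equality in the count, and find the exact dimension of the ambiguity when the count fails. Theorem 2 shows why the instants must be distinct. Theorem 3 and Proposition 1 give a distributed observer and controller for reciprocal sightings with known identities, calibrated sensors and a common clock.

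The form of the answer is inspired by the theorems of Tay [11] and of Connelly, Jordán and Whiteley [12] on rigid bodies joined by bars. Other constraints between bodies are treated in [13]. A vehicle with calibrated sensors resembles a rigid body in Galilean space-time, but those results do not cover unknown velocities, clocks or biases. We borrow a specialization argument from Whiteley [14], and the method of counting dimensions from the generic observability results of Aeyels [15] and Sontag [16].

Section II collects the tools, and Section III states the problem. Section IV proves the characterization and the hardness result. Section V treats observer-based control, Section VI gives examples, and Section VII concludes.

## II. PRELIMINARIES

For a unit vector $y\in\mathbb R^3$, let $\pi_y=I-yy^\top$. For any vector $y$, the matrix of $z\mapsto y\times z$ is $[y]_\times$. A *rigid motion* is a map $y\mapsto Uy+c$ with $U\in SO(3)$. It is a *screw* if $U\ne I$ and $c$ has a nonzero component along the axis of $U$.

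### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a multigraph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $\mathcal E=\{1,\dots,m\}$. Edge $k$ goes from $i_k$ to $j_k\ne i_k$. Directions are ignored in all counts.

For a partition $\mathcal P$ of $\mathcal V$ and $A\subseteq\mathcal E$, let $e_A(\mathcal P)$ be the number of edges of $A$ joining different blocks. Write $e=e_{\mathcal E}$, and let $n_1(\mathcal P)$ be the number of one-element blocks.

We use two theorems of Tutte and Nash-Williams [17]. The graph contains $r$ edge-disjoint spanning trees if and only if $e(\mathcal P)\ge r(|\mathcal P|-1)$ for all $\mathcal P$. The largest union of two forests in $A$ has size

$$\min_{\mathcal P}\big[e_A(\mathcal P)+2(n-|\mathcal P|)\big].\tag{1}$$

### B. Dimension counting

We count dimensions of sets defined by analytic equations and inequalities, and of their projections. The following facts are standard [18].

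- Such a set is a countable union of analytic manifolds.
- Its dimension is at most the dimension of a projection plus the largest dimension of a fiber.
- If a set of dimension at most $a+r$ is projected to $\mathbb R^a$, almost every fiber has dimension at most $r$. Negative dimension means that the fiber is empty.

A condition *costs* $r$ if it lowers the dimension by at least $r$.

Let $\mathcal U$ be a linear space of polynomial maps $\mathbb R\to\mathbb R^{3n}$. Choose a basis $f_1,f_2,\dots$ with $\|f_l\|\le2^{-l}$ on the complex disc of radius $l$. A *random perturbation* of a polynomial $\boldsymbol p^0$ along $\mathcal U$ is

$$\boldsymbol p=\boldsymbol p^0+\sum_l c_lf_l,$$

where the $c_l$ are independent and uniform on $[-\varepsilon,\varepsilon]$. It is entire, and it tends to $\boldsymbol p^0$ in $C^2$ on compact intervals as $\varepsilon\to0$.

**Lemma 1.** Let $\boldsymbol p$ be such a perturbation. Let $\boldsymbol t\in\mathbb R^a$ be an independent random vector with a density, where $a=0$ is allowed. Let $Z$ be a set as above of triples $(\theta,\boldsymbol t,z)$, with $z\in\mathbb R^\mu$ and $\dim Z<a+\mu$.

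Let $\Psi(\theta,\boldsymbol t,\boldsymbol p)\in\mathbb R^\mu$ be continuous, analytic in $(\theta,\boldsymbol t)$ and affine in $\boldsymbol p$. Suppose that its linear part maps $\mathcal U$ onto $\mathbb R^\mu$ whenever $(\theta,\boldsymbol t)$ occurs in $Z$. Then, almost surely, no $\theta$ satisfies $(\theta,\boldsymbol t,\Psi(\theta,\boldsymbol t,\boldsymbol p))\in Z$.

*Proof.* Fix one manifold $Z_0$ of $Z$, an integer $L$, and the coefficients $c_l$ with $l>L$. Restrict to the open part of $Z_0$ where $f_1,\dots,f_L$ already give surjectivity. There the equation $\Psi=z$ defines a submanifold of $Z_0\times\mathbb R^L$ of dimension $\dim Z_0+L-\mu<a+L$. Its projection to $(\boldsymbol t,c_1,\dots,c_L)$ has measure zero. Apply Fubini's theorem and take the countable union over $Z_0$ and $L$. ∎

## III. PROBLEM FORMULATION

Vehicle $i$ has position $p_i$, velocity $v_i$ and attitude $R_i\in SO(3)$, with

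$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \dot R_i=R_i[\omega_i]_\times.\tag{2}$$

Uniform gravity is removed by using a freely falling reference frame, which changes no bearing.

**Assumption 1.** Vehicle $i$ logs $\omega_i$ and $R_i^\top u_i$, each with a constant additive bias. It stamps its data with a clock that has a constant offset.

**Assumption 2.** Each edge $k$ is one *sighting*. At an instant $t_k>0$, the observer $i_k$ records $R_{i_k}(t_k)^\top g_k$, where

$$g_k=\frac{y_k-x_k}{\|y_k-x_k\|},\qquad x_k=p_{i_k}(t_k),\qquad y_k=p_{j_k}(t_k)\ne x_k.$$

The instants $t_1,\dots,t_m$ are distinct.

**Assumption 3.** Vehicle 1, the leader, knows its clock offset and its position, velocity and attitude at time $0$.

Assumption 3 only fixes the reference frame. When biases are unknown, those of the leader are unknown too.

A *flight* consists of $C^2$ trajectories $(p_i,R_i)$ on $\mathbb R$ and instants $\boldsymbol t=(t_k)$ satisfying Assumption 2. Flights form a Baire space under $C^2$ convergence on compact intervals. A property is *generic* if it holds on a countable intersection of open dense sets.

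Fix the true flight. The flights that produce the same inertial logs are parametrized by *hypotheses* $\theta=(Q_i,\tau_i,s_i,\alpha_i,\beta_i)_{i\in\mathcal V}$, where

- $Q_i\in SO(3)$ is an initial attitude error;
- $\tau_i:\mathbb R\to\mathbb R^3$ is an affine function carrying the initial position and velocity errors;
- $s_i\in\mathbb R$ is a clock error;
- $\alpha_i,\beta_i\in\mathbb R^3$ are accelerometer and gyroscope bias errors.

For the leader, $(Q_1,\tau_1,s_1)=(I,0,0)$. Define $C_i$ and $q_i$ by

$$
\begin{aligned}
\dot C_i&=C_i[R_i\beta_i]_\times,\qquad C_i(0)=I,\\
q_i(t)&=p_i(t)+\tau_i(t)+\int_0^t(t-r)\big[(C_i-I)\ddot p_i+C_iR_i\alpha_i\big](r)\,dr.
\end{aligned}\tag{3}
$$

Under $\theta$, vehicle $i$ has attitude $Q_iC_i(t)R_i(t)$ and position $Q_iq_i(t)$ at time $t+s_i$. Differentiation gives angular velocity $\omega_i+\beta_i$ and body acceleration $R_i^\top u_i+\alpha_i$, as required. By uniqueness for differential equations, there are no other possibilities. The true hypothesis is denoted by $0$.

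Suppose that sighting $k$, made by $i=i_k$, is attributed to a target $l=l_k\ne i$. The predicted reading is $R_i(t_k)^\top\phi_k/\|\phi_k\|$, where

$$\phi_k=C_i(t_k)^\top\big[Q_i^\top Q_l\,q_l(t_k')-q_i(t_k)\big],\qquad t_k'=t_k+s_i-s_l.\tag{4}$$

**Definition 1.** An *explanation* is a hypothesis together with labels $(l_k)$ such that

$$\phi_k\in\mathbb R_{>0}\,(y_k-x_k)\qquad\text{for all }k.\tag{5}$$

A flight is *localizable* if $0$ is the only explanation with the true labels $l_k=j_k$. It is *anonymously localizable* if there is no explanation other than $0$ with the true labels.

Let $F(\theta)=(\phi_k/\|\phi_k\|)_k$ with the true labels, and let $J=dF(0)$. The flight is *regular* if $J$ is injective.

We consider the five models in the table. Quantities not listed are known, so their errors are fixed at the true values. The number $D$ is the dimension of $(Q_i,\tau_i,s_i)$, and $B$ is that of $(\alpha_i,\beta_i)$. The problem is to find, in each model, the graphs whose generic flights are localizable. The last column gives the answer proved below.

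| Unknown besides positions and velocities | $D$ | $B$ | Condition on each partition with $r\ge2$ blocks |
|---|---|---|---|
| nothing, as in [1] | 6 | 0 | $e\ge3(r-1)$ |
| attitudes | 9 | 0 | $2e>9(r-1)$ |
| attitudes, clocks | 10 | 0 | $e>5(r-1)$ |
| attitudes, biases | 9 | 6 | $2e>9(r-1)+6n_1$ |
| attitudes, clocks, biases | 10 | 6 | $e>5(r-1)+3n_1$ |

## IV. BEARING-BASED LOCALIZATION AND CALIBRATION

Define the *surplus* of the graph by

$$\sigma=\min_{|\mathcal P|\ge2}\big[2e(\mathcal P)-D(|\mathcal P|-1)-Bn_1(\mathcal P)\big].\tag{6}$$

**Theorem 1 (Exact count).** Under Assumptions 1–3, the following hold in each of the five models.

1. If $\sigma>0$, a generic flight is regular and anonymously localizable.
2. If $\sigma=0$, a generic flight is regular. For $D=6$ it is also localizable. For $D>6$, a nonempty open set of flights is not localizable.
3. If $\sigma<0$, no flight is regular. For a generic flight, the explanations near $0$ with the true labels form a manifold of dimension $-\sigma$.

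A sighting should impose two equations on a false hypothesis. Some false hypotheses, however, satisfy a sighting for every choice of positions. We first bound the dimension of these hypotheses, then compute the rank of $J$, and finally prove global uniqueness.

### A. Blind sightings

Let $\Gamma_i(t)=\int_0^t(t-r)R_i(r)\,dr$. If $\beta_i=0$, then $q_i=p_i+\tau_i+\Gamma_i\alpha_i$. Call sighting $k$ *blind* to $\theta$ if, with $i=i_k$ and $j=j_k$,

$$\beta_i=\beta_j=0,\qquad Q_i=Q_j,\qquad s_i=s_j,\tag{7}$$

$$\tau_i(t_k)+\Gamma_i(t_k)\alpha_i=\tau_j(t_k)+\Gamma_j(t_k)\alpha_j.\tag{8}$$

With the true label, a blind sighting has $\phi_k=y_k-x_k$.

Let $\Theta_A$ be the set of hypotheses to which all sightings of $A$ are blind. It is a manifold of dimension

$$N(A)=(D-6)(c(A)-1)+\tfrac B2c_1(A)+\nu(A).$$

Here $c(A)$ and $c_1(A)$ count the components and the isolated vertices of $(\mathcal V,A)$. The term $\nu(A)$ is the dimension of the space of solutions $(\tau,\alpha)$ of (8) for $k\in A$.

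**Lemma 2.** There is a nonzero polynomial $\Pi$ in the $t_k$ and the entries of the $\Gamma_i(t_k)$ such that, wherever $\Pi\ne0$, every $A\subseteq\mathcal E$ satisfies

$$\Theta_A=\{0\}\qquad\text{or}\qquad N(A)\le2|\mathcal E\setminus A|-\sigma.\tag{9}$$

*Proof.* Treat the $t_k$ and the matrices $\Gamma_i(t_k)$ as independent variables.

First take $\alpha=0$ and consider one spatial coordinate of (8) on an edge set $A'$. Choose two disjoint forests attaining (1). Assign instant $0$ to one forest and instant $1$ to the other. Their equations are then independent, since $\tau_i(0)$ and $\tau_i(1)$ are independent unknowns. They therefore remain independent for almost every $\boldsymbol t$. Taking all three coordinates, the solution space has dimension at most

$$\max_{\mathcal P}\big[6(|\mathcal P|-1)-3e_{A'}(\mathcal P)\big].\tag{10}$$

A maximizing partition refines the components of $A'$, because splitting a block between components increases the bracket.

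Fix such a $\boldsymbol t$. Consider the solutions of (8) on $A$ for which $\alpha_i\ne0$ exactly on a set $Y$. If $B=0$, then $Y=\emptyset$. Let $A'$ consist of the edges of $A$ that avoid $Y$, and let $\mathcal P$ attain (10). Every vertex of $Y$ is a block of $\mathcal P$, so

$$|Y|\le n_1(\mathcal P),\qquad e_A(\mathcal P)=e_{A'}(\mathcal P)+|A\setminus A'|.$$

For fixed $(\tau,\alpha)$, each $k\in A\setminus A'$ imposes three independent affine equations on the matrices belonging to $t_k$. Hence, for almost all matrices, these solutions have dimension at most

$$6(|\mathcal P|-1)+\tfrac B2n_1(\mathcal P)-3e_A(\mathcal P).\tag{11}$$

There are finitely many sets $Y$. Thus, at some value of the variables, every $\nu(A)$ is bounded by (11) for a partition refining the components of $A$. Let $\Pi$ be the product, over $A$, of a largest nonzero minor of (8) at that value. The bounds persist wherever $\Pi\ne0$.

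If the partition for $A$ has one block, then $A$ is connected and $\nu(A)=0$, so $\Theta_A=\{0\}$. Otherwise, $c(A)\le|\mathcal P|$ and $c_1(A)\le n_1(\mathcal P)$ give

$$
\begin{aligned}
N(A)&\le D(|\mathcal P|-1)+Bn_1(\mathcal P)-3e_A(\mathcal P)\\
&\le2\big(e(\mathcal P)-e_A(\mathcal P)\big)-\sigma
\le2|\mathcal E\setminus A|-\sigma.\qquad∎
\end{aligned}
$$

Call the attitude histories *exciting* if two conditions hold. Each $\omega_i$ is polynomial in time, with values not confined to a line through the origin. In addition, $\Pi$ evaluated along the histories is not identically zero in $\boldsymbol t$.

Exciting histories are dense, by Lemma 4 in the Appendix. For such histories, the set $\mathcal T$ of vectors of distinct positive instants with $\Pi\ne0$ is open and has full measure in the positive orthant. Moreover, for every $\beta\ne0$,

$$R_i(t)\beta\ \text{ is nonconstant on every interval},\tag{12}$$

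because its derivative is $R_i(\omega_i\times\beta)$.

### B. Rank of the measurement map

Put $\Delta=\max(0,-\sigma)$. For a partition $\mathcal P$, let $\Theta^{\mathcal P}$ consist of the hypotheses for which $(Q_i,\tau_i,s_i)$ is constant on each block and bias errors occur only on one-element blocks. It has dimension $D(|\mathcal P|-1)+Bn_1(\mathcal P)$. Sightings inside blocks are blind to it, so at most $2e(\mathcal P)$ coordinates of $F$ vary on it. Therefore

$$\dim\ker J\ge\Delta\qquad\text{for every flight}.\tag{13}$$

The next lemma shows that equality is attained, even under a constraint needed for the case $\sigma=0$.

**Lemma 3.** Fix exciting attitudes, $\boldsymbol t\in\mathcal T$, a set $\mathcal C\subseteq\mathcal E$, and screws $S_k$ for $k\in\mathcal C$. Let $\boldsymbol p^0$ be a polynomial motion satisfying Assumption 2 and

$$x_k=2y_k-S_k(y_k),\qquad k\in\mathcal C.\tag{14}$$

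Then there are motions arbitrarily close to $\boldsymbol p^0$ that satisfy (14) and have $\dim\ker J=\Delta$.

*Proof.* Write a tangent vector at $0$ as $\xi=(\rho_i,\tau_i,s_i,\alpha_i,\beta_i)_i$, where $[\rho_i]_\times$ is the variation of $Q_i$. Set

$$\psi_i(t)=\int_0^tR_i\beta_i\,dr,\qquad \delta_i(t)=\tau_i(t)+\Gamma_i(t)\alpha_i+\int_0^t(t-r)\,\psi_i\times\ddot p_i\,dr.$$

Differentiating (4) shows that $J\xi=0$ if and only if, for every $k$, with $i=i_k$ and $j=j_k$,

$$(\rho_j-\rho_i)\times y_k+\delta_j-\delta_i+(s_i-s_j)v_j-\psi_i\times(y_k-x_k)\in\mathbb R(y_k-x_k).\tag{15}$$

All functions here are evaluated at $t_k$.

Let $T_A$ be the tangent space of $\Theta_A$ at $0$. Choose a subspace $\Xi$ of codimension $\Delta$ in general position with respect to all the $T_A$. By (9),

$$\dim(\Xi\cap T_A)\le2|\mathcal E\setminus A|.$$

Classify the unit vectors $\xi\in\Xi$ by the sets $X=\{i:\beta_i\ne0\}$ and $A=\{k:\xi\in T_{\{k\}}\}$. Each class has dimension less than $2|\mathcal E\setminus A|$.

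Fix a class. For each sighting take the following variables: $y_k$, $v_{j_k}(t_k)$, the point $x_k$ if $k\notin\mathcal C$, and $\delta_i(t_k)$ for each endpoint $i\in X$. Let $\mathcal U$ consist of the polynomial variations that preserve (14). By Lemma 5 in the Appendix, these variables can be prescribed independently along $\mathcal U$.

For fixed $\xi$ and $k\notin A$, condition (15) costs 2 in the variables of sighting $k$:

- If an endpoint belongs to $X$, its variable $\delta$ is confined to a line.
- Otherwise, if $s_i\ne s_j$, the variable $v_j$ is confined to a line.
- Otherwise, the field $y\mapsto(\rho_j-\rho_i)\times y+\delta_j-\delta_i$ is determined by $\xi$ and is nonzero. Lemma 6 in the Appendix confines $y_k$ to a set of dimension at most one. For $k\in\mathcal C$ we use that $y_k-x_k=S_k(y_k)-y_k$.

The total cost exceeds the dimension of the class. By Lemma 1 with $a=0$, a random perturbation along $\mathcal U$ almost surely has $\ker J\cap\Xi=\{0\}$. Together with (13), this proves the claim. ∎

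### C. Proof of Theorem 1

*Regularity and part 3.* By Lemmas 3 and 4, with $\mathcal C=\emptyset$, the flights with $\dim\ker J=\Delta$ are dense. By (13) they form an open set. This and (13) prove all statements about regularity.

Take such a flight. A hypothesis $\theta$ near $0$ defines another flight with the same inertial logs. Hypotheses relative to either flight parametrize the same family of flights, and the two parametrizations differ by a diffeomorphism. Thus $dF(\theta)$ has the rank of the matrix $J$ of the second flight. By (13) and lower semicontinuity, this rank is constant near $0$. The constant rank theorem gives part 3.

*Part 1.* The flights with a false explanation form a countable union of closed sets. Indeed, one may restrict the false explanation to a compact set and the positive factors in (5) to $[1/L,L]$. It therefore suffices to prove that anonymously localizable flights are dense.

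Fix exciting attitudes. Draw $\boldsymbol t\in\mathcal T$ from any density, and perturb any polynomial motion randomly along all polynomials. We show that, almost surely, there is no false explanation.

Split the candidate explanations into finitely many classes. First fix the labels, the set $X=\{i:\beta_i\ne0\}$, and the equalities among the instants $t_k$ and $t'_k$. Introduce the following variables in $\mathbb R^3$:

- the $2m$ points $x_k,y_k$;
- for $i\notin X$, every further value $p_i(t'_k)$ needed in (4);
- for $i\in X$, every value of $q_i$ needed in (4).

Values of the same function at the same instant are a single variable. By Lemma 5, the variables can be prescribed independently by polynomial variations. Let $\mu$ be their total dimension.

Call $k$ *ordinary* if $i_k\notin X$. For an ordinary sighting, (5) reads

$$h_k(z_k)-x_k\in\mathbb R_{>0}(y_k-x_k).\tag{16}$$

Here $z_k$ is the variable $q_{l_k}(t'_k)$ if $l_k\in X$, and $p_{l_k}(t'_k)$ otherwise. The map $h_k$ is a rigid motion determined by $(\theta,\boldsymbol t)$.

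Draw an arrow $k\to k'$ between ordinary sightings when $z_k$ is the variable $y_{k'}$. Each sighting has at most one outgoing arrow, so the directed cycles are disjoint. Let $\gamma$ be the number of cycles of length at least two. Let $A$ be the set of loops $k\to k$ for which $h_k$ is the identity, and refine the classes by fixing $A$.

Sightings in $A$ are correctly labelled and blind to $\theta$. If $A=\mathcal E$, then (9) and $\sigma>0$ force $\theta=0$. A false explanation therefore has $A\ne\mathcal E$, and (9) gives

$$N(A)<2|\mathcal E\setminus A|.\tag{17}$$

We first count the pairs $(\theta,\boldsymbol t)$ in the class. Choose the instants of $A$, then $\theta\in\Theta_A$, and then the other instants. Each cycle of length at least two imposes an equation $t_{k'}=t_k+s_{i_k}-s_{l_k}$ on two of these other instants. Different cycles involve different instants. By (17), the class has dimension less than

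$$m+2|\mathcal E\setminus A|-\gamma.\tag{18}$$

Now fix $(\theta,\boldsymbol t)$ and choose the variables in three stages.

*(a) Cycles.* The equations (16) on a cycle involve only the points $x_k,y_k$ of that cycle. Call an arrow $k\to k'$ *exact* if $h_k(y_{k'})=y_k$, and split into cases according to which arrows are exact.

An inexact arrow forces $x_k$ onto the line through the distinct points $y_k$ and $h_k(y_{k'})$, which costs 2. If some arrow of the cycle is inexact, the exact ones form paths and cost 3 each. If all arrows of a cycle of length $L\ge2$ are exact, they cost at least $3(L-1)\ge2L-1$. An exact loop outside $A$ makes $y_k$ a fixed point of a rigid motion other than the identity, which costs 2.

Thus the sightings on cycles and outside $A$ cost 2 each, with a total deficit of at most $\gamma$.

*(b) Other ordinary sightings.* Choose freely all remaining variables, except the points $y_k$ of these sightings and the points $x_k$ of nonordinary sightings. Then choose these $y_k$ in an order opposite to the arrows. At each step $z_k$ and $x_k$ are already known, so (16) confines $y_k$ to a half-line. Each sighting costs 2.

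*(c) Nonordinary sightings.* When $i_k\in X$, the variable $x_k$ occurs in no expression (4), because those expressions use $q_{i_k}$. Condition (5) therefore confines $x_k$ to a half-line determined by the variables already chosen. Each sighting again costs 2.

The admissible variables thus form a set of dimension at most $\mu-2|\mathcal E\setminus A|+\gamma$. Adding (18), the set of all solutions in the class has dimension less than $m+\mu$. Lemma 1 with $a=m$ excludes the class almost surely. This proves part 1.

*Part 2.* If $D=6$, then $\phi_k=y_k-x_k+\tau_{j_k}(t_k)-\tau_{i_k}(t_k)$. Every explanation with the true labels lies in $\ker J$, so regular flights are localizable.

Let $D>6$. Take a partition $\mathcal P=\{V_0,\dots,V_{r-1}\}$ attaining $\sigma=0$, with the leader in $V_0$. Let $S$ be a screw of angle $\pi/r$, and let $\theta^*$ move all vehicles of $V_a$ by $S^a$. Let $\mathcal C$ be the set of crossing sightings. For a sighting from $V_a$ to $V_b$, put $S_k=S^{b-a}$, which is a screw.

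Polynomial interpolation and Lemma 3 give a regular flight $f$ satisfying (14). The hypothesis $\theta^*$ explains it. Internal sightings are blind to $\theta^*$, and crossing sightings have

$$\phi_k=S_k(y_k)-x_k=2(y_k-x_k).$$

Now regard the flight $f'$ described by $\theta^*$ as the true one. Then $f$ is a false explanation $\bar\theta\in\Theta^{\mathcal P}$, and $dF(\bar\theta)$ is injective because $f$ is regular.

On $\Theta^{\mathcal P}$, the internal sightings are satisfied for every flight. The crossing sightings give $2e(\mathcal P)=\dim\Theta^{\mathcal P}$ equations, whose derivative at $\bar\theta$ is therefore invertible. These equations and their derivatives depend continuously on the flight. By the implicit function theorem, every flight near $f'$ has an explanation near $\bar\theta\ne0$. ∎

**Corollary 1.** Under Assumptions 1–3, the least number of sightings for which a generic flight of $n$ vehicles can be localizable is

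- $3n-3$ when $D=6$;
- $5n-4$ with unknown attitudes and clocks;
- $8n-4$ with unknown attitudes, clocks and biases.

In the last two cases the same number suffices anonymously.

*Proof.* The partition into single vehicles gives the lower bounds. A spanning tree with every edge tripled attains the first.

For the others, arrange the vehicles in a ring of $n$ links, using two parallel links if $n=2$. A partition with $r\ge2$ blocks cuts at least $r$ links. Put one sighting on one link and five on each of the others. Then $e\ge5r-4>5(r-1)$. Alternatively, put four on one link and eight on each of the others. Then $e\ge8r-4>5(r-1)+3n_1$. ∎

**Remark 1.** The sign of $\sigma$ can be found in polynomial time. The bracket in (6) equals $D+\sum_{W\in\mathcal P}w(W)$, where

$$w(W)=\operatorname{cut}(W)-D-B\,\mathbf 1_{\{|W|=1\}}.$$

This function is submodular on intersecting pairs, since two intersecting sets that are not nested both have at least two elements. The minimum over all partitions is therefore a Dilworth truncation, computable in polynomial time [17]. It is zero exactly when $\sigma\ge0$. Replacing $D$ by $D+1/n$ tests whether $\sigma>0$.

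### D. Simultaneous sightings

Relax Assumption 2 by dividing the sightings into *rounds*. Sightings in one round share an instant, different rounds have distinct instants, and no vehicle occurs twice in a round. Call the graph together with its rounds a *schedule*.

**Theorem 2.** Let $D=6$. Given a square matrix $M$ whose entries are $0$, $1$ or indeterminates, one can construct in polynomial time a schedule with the following property. Generic flights are localizable if $\det M\not\equiv0$, and no flight is localizable if $\det M\equiv0$.

*Proof.* We use a von Staudt construction. Attach a scalar affine function $\ell_u$ of time to each node $u$, with $\ell_o=0$ at a root $o$. A *link* between $u$ and $u'$ at instant $t$ imposes $\ell_u(t)=\ell_{u'}(t)$.

Take rounds at instants $\vartheta_\infty,\vartheta_0,\vartheta_1$, and one more round for each indeterminate. Put $\varphi(t)=(t-\vartheta_0)/(t-\vartheta_\infty)$, and represent $\ell$ by the planar point

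$$\big(\ell(\vartheta_\infty),\ \ell(\vartheta_0)/\varphi(\vartheta_1)\big).$$

A link at $\vartheta_\infty$ puts two points on a vertical line. A link at another instant $t$ puts them on a line of slope $\varphi(t)/\varphi(\vartheta_1)$. We thus have slopes $0$ and $1$, and an independent generic slope for each indeterminate.

Let $M$ have size $N$. For each column $b$, link a node $u_b$ to $o$ with slope $0$, so that $u_b=(\chi_b,0)$ for some $\chi_b$. For each row $a$, take nodes $w_{a0},\dots,w_{aN}$ with $w_{a0}=w_{aN}=o$, and link the intermediate ones vertically to $o$.

For each entry $(a,b)$, add a node linked vertically to $u_b$, with slope $M_{ab}$ to $w_{a,b-1}$, and with slope $0$ to $w_{ab}$. The ordinate of $w_{ab}$ is then that of $w_{a,b-1}$ plus $M_{ab}\chi_b$. Hence the solutions of the link system correspond bijectively to the solutions of $M\chi=0$.

Replace each node by a vehicle, with $o$ as the leader. Realize each link by two sightings in its round, using two new vehicles at each end. Tie each new vehicle to its node by three sightings in rounds of their own.

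By Theorem 1 for two vehicles, each tie generically forces equal errors $\tau$. The two sightings of a link generically have nonparallel bearings, so they force the errors at its ends to agree at that instant. Each coordinate of $\tau$ then solves the link system. If $\det M\not\equiv0$, this generically gives $\tau=0$.

If $\det M\equiv0$, multiply a nonzero solution of the link system by a fixed nonzero vector. Give each new vehicle the error of its node. This false hypothesis preserves the relative position at every sighting. ∎

An entry $-1$ can be simulated by an extra unknown $\chi'$ and the equation $\chi+\chi'=0$. A deterministic polynomial-time criterion for general schedules would therefore solve symbolic determinant identity testing, which would imply circuit lower bounds [19].

## V. OBSERVER-BASED CONTROL

This section takes $D=9$ and $B=0$, with known identities. Sightings occur at distinct instants and are *reciprocal*, as on the undirected graph of [1]: both vehicles record the line of sight. Vehicles that share a sighting can communicate afterwards.

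Put $O_i=R_i(0)$, $Z_i=[p_i(0)\ \ v_i(0)]$ and $\kappa(t)=(1,t)^\top$. By integrating its inertial log, vehicle $i$ obtains a function $r_i$ such that

$$p_i(t)=Z_i\kappa(t)+O_ir_i(t).$$

It also knows $\eta_{ik}=O_i^\top g_k$ for each of its sightings. After the last sighting, each follower runs

$$
\begin{aligned}
\dot{\hat O}_i&=\sum_{k\ni i}\big(\hat O_j\eta_{jk}-\hat O_i\eta_{ik}\big)\eta_{ik}^\top,\\
\dot{\hat Z}_i&=\sum_{k\ni i}\hat O_i\pi_{\eta_{ik}}\hat O_i^\top(\hat p_{jk}-\hat p_{ik})\,\kappa(t_k)^\top.
\end{aligned}\tag{19}
$$

Here $j$ is the other endpoint of $k$, $\hat O_i\in\mathbb R^{3\times3}$, and $\hat p_{ik}=\hat Z_i\kappa(t_k)+\hat O_ir_i(t_k)$. The leader uses its true values. Both stages are matrix-weighted consensus flows [2], [20].

**Theorem 3 (Decentralized estimation).** In this setting, the reciprocal readings determine a generic flight uniquely if and only if $\mathcal G$ contains three edge-disjoint spanning trees. In that case, for a generic flight, $(\hat O_i,\hat Z_i)\to(O_i,Z_i)$ exponentially from all initial estimates.

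*Proof.* Without three such trees, the surplus for $D=6$ is negative. Theorem 1 gives false explanations with all $Q_i=I$, and these preserve both readings of every sighting.

Suppose that the trees exist. Let $H_k$ be the incidence vector of edge $k$ with the leader's entry deleted, and define

$$L_1=\sum_kH_kH_k^\top\otimes g_kg_k^\top,\qquad L_2=\sum_kH_kH_k^\top\otimes\kappa(t_k)\kappa(t_k)^\top\otimes\pi_{g_k}.$$

Assigning the three coordinate directions to the three trees makes $L_1$ positive definite. The matrix $L_2$ has the same kernel as $J$ for $D=6$, so Theorem 1 makes it positive definite for some data. By analyticity in $(t_k,g_k)$, both are generically positive definite.

A hypothesis preserving both readings satisfies $Q_{i_k}g_k=Q_{j_k}g_k$. Then $L_1>0$ gives $Q_i=I$, and $L_2>0$ gives $\tau=0$. This proves uniqueness.

The errors $E_i=\hat O_iO_i^\top-I$ satisfy $\dot E_i=\sum_{k\ni i}(E_j-E_i)g_kg_k^\top$. They decay exponentially because $L_1>0$. Since $\pi_{g_k}(y_k-x_k)=0$, the stacked errors $\hat Z_i-Z_i$ satisfy

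$$\dot z=(\mathcal A+\mathcal A_1(t))z+\epsilon(t),\tag{20}$$

with $\mathcal A=-L_2$ and with $\mathcal A_1,\epsilon$ decaying exponentially. When $\mathcal A$ is Hurwitz, Gronwall's inequality shows that every solution of (20) decays exponentially. ∎

Define $\hat p_i=\hat Z_i\kappa(t)+\hat O_ir_i(t)$ and $\hat v_i=\hat Z_i\dot\kappa+\hat O_i\dot r_i(t)$. We apply the tracking law of [1] in each vehicle's own nonrotating frame.

**Proposition 1.** Suppose that $L_1,L_2>0$ and that the desired trajectories $p_i^*$ have bounded continuous accelerations $u_i^*$. For any $k_p,k_v>0$, apply (19) and

$$O_i^\top u_i=\hat O_i^\top\big[u_i^*-k_p(\hat p_i-p_i^*)-k_v(\hat v_i-v_i^*)\big]$$

after the last sighting. Then the tracking errors converge exponentially to zero, from all states and estimates.

*Proof.* The applied acceleration is $(I+E_i)^\top$ times the bracket. Moreover,

$$\hat p_i-p_i=(\hat Z_i-Z_i)\kappa+E_i(p_i-Z_i\kappa),\qquad \hat v_i-v_i=(\hat Z_i-Z_i)\dot\kappa+E_i(v_i-Z_i\dot\kappa).$$

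The desired trajectories grow at most quadratically. Hence $(p_i-p_i^*,v_i-v_i^*)$ satisfies (20) with exponentially decaying perturbations and the Hurwitz matrix

$$\mathcal A=\begin{bmatrix}0&I\\-k_pI&-k_vI\end{bmatrix}.\qquad∎$$

**Remark 2.** The desired formation need be neither rigid nor BPE. This relies on noise-free inertial integration, and with noisy sensors the sightings would have to be renewed. Collision avoidance is not addressed.

## VI. EXAMPLES

*No pair meets twice.* The complete graph on six vertices is the union of three edge-disjoint spanning trees. For $D=6$, one sighting per pair therefore generically determines all positions and velocities. No pair can find its relative state alone, so an edgewise first stage such as that of [1] cannot be used.

*Edge connectivity.* In a $(D+B)$-edge-connected graph, $2e(\mathcal P)\ge(D+B)|\mathcal P|$ whenever $|\mathcal P|\ge2$. Thus every 16-edge-connected graph gives generic anonymous localization and calibration in the full model, whatever the directions of its sightings.

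*One camera.* Let $n\ge5$, and let one vehicle see each of the others nine times. In the full model, each block not containing the observer contributes at least nine crossing sightings and requires at most eight. If the observer is a block by itself, then $e=9(n-1)>8(n-1)+3$. Hence $\sigma>0$. One camera, which cannot tell the vehicles apart, generically determines the states, clock offsets and biases of the whole team.

*Equality.* Two vehicles in the full model have 22 unknowns. Eleven sightings generically isolate the truth, but leave a second explanation on an open set of flights. Twelve generically make it unique.

## VII. CONCLUSION

For generic flights in three dimensions with noise-free sightings at distinct instants, one partition count decides whether bearings and inertial data determine a second-order multi-vehicle system. The count covers unknown attitudes, clock offsets and constant biases, and a positive surplus also determines the identities of the targets. With simultaneous sightings, the decision problem contains symbolic determinant identity testing. For reciprocal sightings with known identities, calibrated sensors and a common clock, a distributed observer and tracking controller work at the exact threshold. An efficient reconstruction algorithm for one-way sightings with unknown attitudes, and quantitative bounds under noise, are left open.

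## APPENDIX

**Lemma 4.** Exciting attitude histories are dense.

*Proof.* Take any histories on $[-T,T]$. Choose distinct instants $t_k>T$ at which $\Pi$ is a nonzero polynomial in the matrices $\Gamma_i(t_k)$. They cut $(T,\max_kt_k]$ into $m$ intervals. On each interval, formally replace $R_i$ by a constant matrix in the convex hull of $SO(3)$.

This hull has nonempty interior in $\mathbb R^{3\times3}$, since it contains $0$ and rotations span all matrices. The matrices $\Gamma_i(t_k)$ are a triangular, invertible affine function of the chosen constants. Some choice therefore has $\Pi\ne0$.

Rapid switching among rotations, followed by smoothing, approximates these integrals by $C^2$ histories that are unchanged on $[-T,T]$. Approximate their angular velocities in $C^1$ on $[-T,\max_kt_k]$ by polynomials not confined to a line, and integrate. Sufficiently close approximations preserve $\Pi\ne0$. ∎

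**Lemma 5.** Let $K(t)$ be a continuous $3\times3$ matrix such that, for each $c\ne0$, $K(t)^\top c$ is nonconstant on every interval. Put

$$(\mathcal Lp)(t)=\int_0^t(t-r)K(r)\ddot p(r)\,dr.$$

The value $p(0)$ and the values of $p,\dot p,\mathcal Lp$ at finitely many distinct nonzero instants can be prescribed independently by a polynomial $p$. For exciting attitudes and $\beta_i\ne0$, this applies to $K=C_i-I$ and to $K=[\psi_i]_\times$.

*Proof.* Otherwise these values satisfy a nontrivial linear relation for all polynomials, and hence for all $C^2$ functions. The relation cannot involve $p(0)$ alone. Let $t^*$ be an instant of largest modulus at which the coefficients $(a,b,c)$ of $(p,\dot p,\mathcal Lp)$ are not all zero. Assume $t^*>0$, the other case being symmetric.

Take a short interval ending at $t^*$ that contains neither $0$ nor another instant. Test the relation on functions that vanish to its left and whose second derivative is supported in it. On this interval we get

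$$(t^*-r)\big(a+K(r)^\top c\big)+b=0.$$

Letting $r\to t^*$ gives $b=0$. Then $K^\top c$ is constant, so $c=0$ and $a=0$. This is a contradiction.

For the last claim, the derivatives of $C_i^\top c$ and $[\psi_i]_\times^\top c$ are $(C_i^\top c)\times R_i\beta_i$ and $c\times R_i\beta_i$. If either vanishes on an interval, then $R_i\beta_i$ lies on a fixed line there. Being continuous and of constant norm, it is constant, contrary to (12). ∎

For vehicles with $\beta_i=0$, only values of $p_i$ and $\dot p_i$ are used, and their independence is Hermite interpolation.

**Lemma 6.** Let $\zeta(y)=Wy+a$ be a nonzero field on $\mathbb R^3$ with $W$ skew-symmetric. Let $f(y)=y-x$ for a fixed $x$, or $f(y)=S(y)-y$ for a screw $S$. Then $\{y:\zeta(y)\in\mathbb Rf(y)\}$ has dimension at most one.

*Proof.* Consider the equation $\zeta(y)=\lambda f(y)$. It suffices to show that its solution set is at most a line for every $\lambda$, and at most a point for all but finitely many $\lambda$.

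For $\lambda=0$ the set is empty or a line. Let $\lambda\ne0$. If $f(y)=y-x$, the matrix $W-\lambda I$ is invertible.

If $S(y)=Uy+c$ has axis $u$, the equation is

$$\big(W+\lambda(I-U)\big)y=\lambda c-a.$$

Since $z^\top(W+\lambda(I-U))z=\tfrac\lambda2\|z-Uz\|^2$, the kernel of this matrix lies in $\mathbb Ru$. The kernel is nonzero only if $Wu=0$. In that case, multiplying the equation by $u^\top$ gives $\lambda u^\top c=u^\top a$. As $u^\top c\ne0$, this allows only one value of $\lambda$. ∎

## REFERENCES

[1] Z. Tang, B. Fidan, K. H. Johansson, J. Mårtensson, and T. Hamel, "Observer-based control of second-order multi-vehicle systems in bearing-persistently exciting formations," arXiv:2409.08675, 2024.

[2] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

[3] Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, "Relaxed bearing rigidity and bearing formation control under persistence of excitation," *Automatica*, vol. 141, 2022.

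[4] X. S. Zhou and S. I. Roumeliotis, "Determining 3-D relative transformations for any combination of range and bearing measurements," *IEEE Trans. Robotics*, vol. 29, 2013.

[5] A. Martinelli, "Closed-form solution to cooperative visual-inertial structure from motion," arXiv:1802.08515, 2018.

[6] X. Wen, Y. Wang, X. Zheng, K. Wang, C. Xu, and F. Gao, "Simultaneous time synchronization and mutual localization for multi-robot system," arXiv:2311.02948, 2023.

[7] A. Franchi, G. Oriolo, and P. Stegagno, "Mutual localization in multi-robot systems using anonymous relative measurements," *Int. J. Robotics Research*, vol. 32, 2013.

[8] Y. Wang, X. Wen, L. Yin, C. Xu, Y. Cao, and F. Gao, "Certifiably optimal mutual localization with anonymous bearing measurements," *IEEE Robotics and Automation Letters*, vol. 7, 2022.

[9] G. Delama, M. Scheiber, Y. Ge, T. Hamel, S. Weiss, and R. Mahony, "Galilean state estimation for inertial navigation systems with unknown time delay," arXiv:2605.13266, 2026.

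[10] J. F. Presenza, L. J. Colombo, J. I. Giribet, and I. Mas, "Angle rigidity for pose estimation in time-varying multi-robot networks," arXiv:2604.11754, 2026.

[11] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in n-space," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[12] R. Connelly, T. Jordán, and W. Whiteley, "Generic global rigidity of body-bar frameworks," *J. Combin. Theory Ser. B*, vol. 103, 2013.

[13] A. Lee-St.John and J. Sidman, "Combinatorics and the rigidity of CAD systems," arXiv:1210.0451, 2012.

[14] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[15] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[16] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

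[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[19] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Computational Complexity*, vol. 13, 2004.

[20] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.
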